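\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,paralist,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\ch}{ch}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{The Optimal Guarantee for Submodular Timeline Summarization\\ at Every Spread and Daily Compression Rate up to One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular timeline summarization (TLS) selects at most $\ell$ of $D$ dates, and at most $k$ of the $N$ sentences of each selected date, so as to maximize a monotone submodular function. We determine how the difficulty of this problem depends on the spread $s=\ell/D$ and the daily compression rate $c=k/N$. A randomized polynomial-time algorithm comes arbitrarily close to the ratio
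\[
1-(1-s\beta)^{1/s},\qquad\text{where }\beta=1-(1-c)^{1/c}.
\]
For $s,c\le 1/2$, and as both budgets grow, any better ratio requires superpolynomially many evaluations of the objective. In the same range we obtain the exact ratio for systems whose budgets differ from those of the reference timeline. The results extend to matroid constraints nested to any depth: they are exact if each level has a common density of at most $1/2$, and within a factor $1.046$ per level in all other cases. The algorithm rests on a random linear upper bound on the objective whose expectation is exactly proportional to the value of a random timeline.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A timeline reports a long-running event by a few dates and a short summary for each of them. \citet{mm18} model \emph{timeline summarization} (TLS) as the maximization of a monotone submodular function, with at most $\ell$ dates and at most $k$ sentences per date. They prove that the greedy algorithm has a performance guarantee of $1/(k+1)$. In \emph{multi-document summarization} (MDS) with a single limit on the number of sentences, the guarantee is $1-1/e$ \citep{nwf78,lb11}.

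Their experiments point to parameters that such a guarantee does not see. Systems do worst on timelines with low \emph{spread}, which use a small share of the available dates, and on timelines with a low \emph{compression rate}, which use a small share of the available sentences. They also observe that TLS systems are often given other budgets than the reference timeline, which makes results hard to compare.

In this paper we study the corresponding question about optimization: \emph{What is the best possible performance guarantee for TLS at a given spread and compression rate, and how much is an additional date or sentence worth?} We assume throughout that the objective is accessed by evaluating it on sets of sentences. Our contributions are as follows:

\begin{compactitem}
\item We give a randomized algorithm for nested constraints of any depth whose guarantee adapts to the budgets at every level (Section~\ref{sec:inference}). For fixed budgets and accuracy, it evaluates the objective a near-linear number of times. Every run also certifies an upper bound on the optimum.

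\item We prove an unconditional limit on all algorithms, which applies when corpus and budgets are scaled up together (Section~\ref{sec:limits}). It is within a factor $1.046$ per level of our guarantee for every system of nested matroid constraints.

\item We show that the two bounds coincide when dates have equally many sentences and spread and daily compression rate are at most $1/2$ (Section~\ref{sec:analysis} and Table~\ref{tab:ratios}). They also coincide for dates of unequal sizes if the spread is at most $1/5$ and every date has at least $2k$ sentences.

\item In the first of these settings, we determine the exact trade-off between dates and sentences. A factor $e/(e-1)$ more dates always restores the MDS guarantee. In the worst case no smaller factor does, and neither does any constant factor more sentences per date.
\end{compactitem}

\begin{table}[t]\centering\small
\begin{tabular}{@{}lccccc@{}}
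\toprule
& \multicolumn{5}{c}{\textbf{Daily compression rate}}\\
\textbf{Spread} & $c\to0$ & $c=1/10$ & $c=1/4$ & $c=1/2$ & $c=1$\\
\midrule
$s\to0$ & 0.469 & 0.479 & 0.495 & 0.528 & 0.632\\
$s=1/10$ & 0.480 & 0.490 & 0.507 & 0.541 & 0.651\\
$s=1/4$ & 0.497 & 0.509 & 0.527 & 0.564 & 0.684\\
$s=1/2$ & 0.532 & 0.545 & 0.567 & 0.609 & 0.750\\
$s=1$ & 0.632 & 0.651 & 0.684 & 0.750 & 1\\
\bottomrule
\end{tabular}
\caption{\label{tab:ratios}Optimal ratios for TLS with large budgets and dates of equal size (Corollary~\ref{cor:tls}).}
\end{table}

All proofs are in Appendix~\ref{sec:proofs}.

\section{Timeline Summarization over Calendars}
\label{sec:task}

\subsection{Task Definition and Notation}

Let $U$ be the set of sentences. The objective $f\colon 2^U\to\mathbb{R}_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(A\mid B)=f(A\cup B)-f(B)$. A \emph{query} is one evaluation of $f$, on any set.

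We distinguish the constraints on the reference timeline from the constraints on the system. We also allow further temporal levels, such as months above dates.

\begin{defn}
A \emph{calendar} $\mathcal{C}$ is a rooted tree with root $o$, leaf set $U$, $n$ nodes and height $h\ge1$. Every inner node $u$ carries two loopless matroids on its set of children $\ch(u)$: a \emph{reference matroid} $M_u$ and a \emph{system matroid} $M'_u$.
\end{defn}

For $S\subseteq U$, let $[S]$ consist of the root, the leaves in $S$ and their ancestors. We write $S\in\mathcal{I}$ if $[S]\cap\ch(u)$ is independent in $M_u$ for all inner $u$. The family $\mathcal{I}'$ is defined likewise from the $M'_u$. The task is to output $S\in\mathcal{I}'$ such that $\E f(S)$ is large compared to $\OPT=\max_{O\in\mathcal{I}}f(O)$. In the standard setting $M_u=M_u'$ for all $u$.

The constraints of \citet{mm18} form a calendar of height two, which we call a \emph{TLS calendar}. The children of the root are the dates, and the children of a date are its sentences. The matroids are cardinality budgets: $\ell$ and $k$ for the reference, $\ell'$ and $k'$ for the system. Other matroids can express, for example, an additional limit on the number of dates per month.

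We denote the rank functions of $M_u,M_u'$ by $r_u,r_u'$, and the convex hulls of their independent sets by $P_u,P_u'$. By \citet{ed70}, $P_u$ consists of all $y\ge0$ with $\sum_{v\in J}y_v\le r_u(J)$ for every $J\subseteq\ch(u)$.

\subsection{Scaling Up a Calendar}

Any single finite instance can be solved by enumeration. Limits on algorithms therefore concern growing instances with the same proportions. We use a nested form of the refinements of \citet{von13}.

\begin{defn}
The \emph{refinement} $\mathcal{C}^b$ arises by replacing, recursively, every child subtree by $b$ copies of its own refinement. Each new node has as its \emph{type} the node it copies. Below a node of type $u$, a set of children with $j_v$ members of type $v$ is independent for the reference if $(j_v/b)_v\in P_u$, and for the system if $(j_v/b)_v\in P'_u$.
\end{defn}

For a TLS calendar, this multiplies the number of dates, the number of sentences per date and all budgets by $b$. Spread and compression rates stay the same.

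\begin{defn}
\label{def:opt}
A calendar $\mathcal{C}$ has \emph{optimal ratio} $\rho$ if for every $\varepsilon>0$ (i) a randomized polynomial-time algorithm guarantees $\rho-\varepsilon$ on all refinements $\mathcal{C}^b$, and (ii) for infinitely many $b$, guaranteeing $\rho+\varepsilon$ on $\mathcal{C}^b$ takes $e^{\Omega(b)}$ queries.
\end{defn}

\subsection{Relation to MDS}

MDS is the case $h=1$. If a fraction $c$ of the sentences may be selected, the measured continuous greedy algorithm guarantees $1-(1-c)^{1/c}$ \citep{fns11}, and for $c\le1/2$ this is optimal \citep{fk25}. That algorithm saves budget because a sentence which has already been selected has no further value.

This argument does not carry over to dates. A date that has already been selected can still hold valuable sentences. Selecting whole daily summaries with a $\beta$-approximate subroutine gives $1-e^{-\beta}$ (Section~\ref{sec:rel}), a bound that gains nothing from the spread. To gain from it, we have to select new dates and extend the summaries of earlier ones at the same time.

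\section{Inference with Nested Clocks}
\label{sec:inference}

\subsection{Performance Guarantee}

For $\rho\in[0,1)$ and $y\in[0,1]$, let $\phi_\rho(y)=1-(1-\rho)^y$. We label the calendar from the leaves upwards. A leaf has $\rho_v=1$, and an inner node has
\begin{equation}
\label{eqn:rho}
\rho_u=\sup\Bigl\{\rho\in[0,1) \Bigm| \bigl(\phi_\rho(y_v)/\rho_v\bigr)_{v\in\ch(u)}\in P_u'\ \text{ for all } y\in P_u\Bigr\}.
\end{equation}
These numbers are positive because $M'_u$ is loopless. The algorithm uses slightly smaller ones.

\begin{defn}
A labeling $a$ is \emph{admissible} if $a_v=1$ for all leaves, and every inner node $u$ has $0<a_u<1$ and $(\phi_{a_u}(y_v)/a_v)_{v\in\ch(u)}\in P'_u$ for all $y\in P_u$.
\end{defn}

\begin{lemma}
\label{lem:labels}
For $0<\kappa<1$, setting $a_u=\kappa\rho_u$ on the inner nodes gives an admissible labeling. An admissible labeling of $\mathcal{C}$, applied by type, is admissible for every $\mathcal{C}^b$.
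\end{lemma}

Labels do not depend on $f$. For cardinality budgets, they can be computed by bisection, since testing a value of $\rho$ is a concave maximization. For general matroids we take them as given.

A \emph{reference subtree} is a set of nodes that contains the root, is closed under taking parents, and meets each $\ch(u)$ in an independent set of $M_u$. Let $m$ be the largest size of a reference subtree. In TLS, $m\le1+\ell+\ell k$.

\begin{thm}
\label{thm:alg}
Given a calendar, an admissible labeling $a$ and $\varepsilon\in(0,1)$, a randomized algorithm outputs a set $S\in\mathcal{I}'$ and a number $Z$ such that
\[
Z\ge\OPT\ \text{ on every run}\qquad\text{and}\qquad \E f(S)\ge(1-\varepsilon)\,a_o\,\E Z .
\]
It makes $O(nm^4\varepsilon^{-2}\log n)$ queries and runs in time polynomial in $n$ and $1/\varepsilon$, whatever the height.
\end{thm}

Here operations on real numbers and independence tests count as single steps. By Lemma~\ref{lem:labels}, the guarantee can be brought arbitrarily close to $\rho_o$. The quotient $f(S)/Z$ bounds the quality of the output on the instance at hand, without an exact solution. The rest of this section describes the algorithm.

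\subsection{Fractional Timelines}

Let $K$ be the convex hull of the indicator vectors of the reference subtrees, and fix $x\in K$. For $v\in\ch(u)$, put $y_v=x_v/x_u$, or $y_v=0$ if $x_u=0$. These are conditional probabilities, so $(y_v)_{v\in\ch(u)}\in P_u$. Moreover, $x_v$ is the product of the $y$-values on the path from the root to $v$.

We keep the edge from $u$ to its child $v$ with probability $\phi_{a_u}(y_v)/a_v$, independently for all edges. Let $R(x)$ be the set of leaves that remain connected to the root. It may violate the constraints, but this can be repaired at no cost.

\begin{lemma}
\label{lem:round}
In polynomial time and without queries, one can sample $S\in\mathcal{I}'$ with $\E f(S)\ge\E f(R(x))$.
\end{lemma}

\subsection{Clocks and Prices}

Every inner node $u$ has a clock that runs from $0$ to $T_u=-\ln(1-a_u)$. Applying admissibility to a unit vector shows that $T_u\le T_v$ for every inner child $v$ of $u$. For $t\in[0,T_u]$ and $v\in\ch(u)$, we define
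\begin{align}
p_v(t)&=1-e^{-ty_v} &&\text{if $v$ is a leaf,}\label{eqn:pleaf}\\
p_v(t)&=\frac{1-e^{-ty_v}}{1-e^{-\tau_v(t)}},\qquad \tau_v(t)=T_v-(T_u-t)y_v &&\text{if $v$ is an inner node.}\label{eqn:pinner}
\end{align}
We have $ty_v\le\tau_v(t)\le T_v$, so $p_v(t)\in[0,1]$. The denominator is positive on $[0,T_u]$ unless $T_v=T_uy_v$. In that case $\tau_v(t)=t$, and we let $p_v$ be the constant $1$.

When the clock of $u$ shows $t$, the child $v$ is selected with probability $p_v(t)$ and its own clock shows $\tau_v(t)$. A child's clock thus runs at speed $y_v$, and has just enough of a head start to finish together with that of its parent. At the end, $p_v(T_u)=\phi_{a_u}(y_v)/a_v$.

Let $\nu_t$ be the distribution on $[0,t]$ with density $e^z/(e^t-1)$. Algorithm~\ref{alg:prices} uses the clocks to cut the calendar into random connected pieces. The top node of a piece is its \emph{head}. Each head is charged the value that its piece adds to the pieces above it.

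\begin{algorithm}[t]
\begin{algorithmic}
\Require{A calendar, an admissible labeling, a point $x\in K$, a function $f$}
\Function{Prices}{$x$}
\State{Make $o$ a head and draw $t_o\sim\nu_{T_o}$}
\For{each inner node $u$, from the top down, and each $v\in\ch(u)$}
  \If{a fresh coin with success probability $p_v(t_u)$ succeeds}
    \State{Attach $v$ to $u$; if $v$ is inner, set $t_v=\tau_v(t_u)$}
  \Else
    \State{Make $v$ a head; if $v$ is inner, draw $t_v\sim\nu_{\tau_v(t_u)}$}
  \EndIf
\EndFor
\For{each head $v$, from the top down}
  \State{$A_v=$ the leaves joined to $v$ by attachments ($A_v=\{v\}$ if $v$ is a leaf)}
  \State{$B_v=$ the union of the $A_{v'}$ over all heads $v'$ that are proper ancestors of $v$}
  \State{$w_v=f(A_v\mid B_v)$}
\EndFor
\EndFunction
\Ensure{The vector $w$, with $w_v=0$ if $v$ is not a head}
\end{algorithmic}
\caption{\label{alg:prices}Random prices for the nodes of a calendar.}
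\end{algorithm}

The following lemma is the core of the paper.

\begin{lemma}
\label{lem:prices}
\textsc{Prices} makes at most $n$ queries. Its output $w\ge0$ satisfies
\begin{equation}
\label{eqn:upper}
f(S)\le\sum_{v\in[S]}w_v\qquad\text{for all }S\subseteq U
\end{equation}
on every run, and
\begin{equation}
\label{eqn:identity}
\E f(R(x))=a_o\,\E\langle w,x\rangle .
\end{equation}
\end{lemma}

It remains to find a point $x$ that collects as much of its own prices as the optimal timeline does. This is a linear problem. We run an online linear learner on $K$ with the prices as gains, and round one of its iterates.

\section{Limits of Inference}
\label{sec:limits}

Let $\bar\phi_\rho$ agree with $\phi_\rho$ on $[0,1/2]\cup\{1\}$ and be affine on $[1/2,1]$. We define labels $\bar\rho_u$ by the recursion in Equation~\ref{eqn:rho}, with $\bar\phi_\rho$ and $\bar\rho_v$ in place of $\phi_\rho$ and $\rho_v$. Leaves have $\bar\rho_v=1$.

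\begin{thm}
\label{thm:hard}
For every calendar $\mathcal{C}$ and $\varepsilon>0$ there are $\gamma>0$ and $b_0\in\mathbb{N}$ such that the following holds for all positive multiples $b$ of $b_0$. For every randomized algorithm on $\mathcal{C}^b$ that makes at most $e^{\gamma b}$ queries and outputs $S\in\mathcal{I}'$, there is a monotone submodular $f$ with $\E f(S)<(\bar\rho_o+\varepsilon)\OPT$.
\end{thm}

The proof hides a random set of good children below every node. The objective rewards them only if a query favors them noticeably over their siblings, and a given query is very unlikely to do so.

The guarantee and the limit obey almost the same recursion, and they are always close.

\begin{lemma}
\label{lem:compare}
Every node has $\rho_u\le\bar\rho_u$, and $\bar\rho_o\le\bigl(1+\frac1{8e}\bigr)^h\rho_o\le1.046^h\rho_o$.
\end{lemma}

For every TLS calendar the two bounds therefore differ by less than 10\%.

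\section{Analysis}
\label{sec:analysis}

We now turn to the calendars on which the two bounds are equal. For $s,s',\beta\in(0,1]$ let
\[
\psi_{s,s'}(\beta)=\min\bigl\{\beta,\ 1-(1-s'\beta)^{1/s}\bigr\},\qquad \psi_s(\beta)=\psi_{s,s}(\beta)=1-(1-s\beta)^{1/s}.
\]
The last equality holds by Bernoulli's inequality.

\begin{cor}
\label{cor:tls}
Consider a TLS calendar with $D$ dates of $N$ sentences each, reference budgets $\ell=sD$ and $k=cN$, and system budgets $\ell'=s'D$ and $k'=c'N$. Then $\rho_o=\psi_{s,s'}(\psi_{c,c'}(1))$. If $s,c\in(0,1/2]\cup\{1\}$, this is the optimal ratio.
\end{cor}

\paragraph{Effect of Spread and Compression Rate.}
With equal budgets, the ratio is $\psi_s(\psi_c(1))$. It is strictly increasing in both $s$ and $c$. This agrees with the trend reported by \citet{mm18}, although they measure ROUGE and we measure objective value. The compression rate of the whole corpus is $sc$, and it does not determine the ratio. For $sc=1/4$, Table~\ref{tab:ratios} gives $0.609$ at $s=c=1/2$ and $0.684$ at $s=1$.

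We always have $\psi_s(\beta)\ge1-e^{-\beta}$. Since dates can be padded with worthless sentences, the algorithm guarantees more than $0.468$ on every TLS calendar with equal reference and system budgets.

\paragraph{Dates versus Sentences.}
Keep the daily budget fixed and put $\beta=\psi_c(1)$. Additional dates raise the ratio until $s'=(1-(1-\beta)^s)/\beta$, where it reaches $\beta$. Beyond this point they have no effect, even if the system summarizes every date.

On any TLS calendar, the budgets $\ell'=\min\{D,\lceil\frac{e}{e-1}\ell\rceil\}$ and $k'=k$ make the label $1-1/e$ admissible at all inner nodes, because $1-e^{-y}\le\min\{y,1-1/e\}$. This restores the MDS guarantee up to $\varepsilon$. Conversely, as $s,c\to0$ with $\ell'/\ell$ and $k'/k$ fixed, the optimal ratio tends to
\[
\min\bigl\{\beta,\ 1-e^{-\beta\ell'/\ell}\bigr\},\qquad\beta=1-e^{-k'/k}.
\]
So the factor $e/(e-1)$ is necessary if $k'=k$. If $\ell'=\ell$, no constant value of $k'/k$ suffices.

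\paragraph{Dates of Unequal Size.}
News coverage is concentrated on a few dates. For low spread, the optimal ratio can still be determined.

\begin{cor}
\label{cor:unequal}
Consider a TLS calendar with $D$ dates, $\ell'=\ell\le D/5$ and $k'=k$, in which date $d$ has $N_d\ge2k$ sentences. Put $\beta_d=\psi_{k/N_d}(1)$. The optimal ratio is the unique $\rho$ with
\begin{equation}
\label{eqn:water}
\max\Bigl\{\sum_d\phi_\rho(y_d)/\beta_d \Bigm| y\in[0,1]^D,\ \sum_d y_d\le\ell\Bigr\}=\ell .
\end{equation}
\end{cor}

\paragraph{Deeper Calendars.}
The \emph{density} of a matroid with rank function $r$ is $\min_{J\neq\emptyset}r(J)/|J|$. It generalizes both spread and compression rate. If it is constant on each level, nothing else about the matroids matters.

\begin{cor}
\label{cor:deep}
Let all leaves have depth $h$. For $i=1,\ldots,h$, let $M_u=M_u'$ have density $s_i$ at every node $u$ of depth $i-1$. Then $\rho_o=\psi_{s_1}(\psi_{s_2}(\cdots\psi_{s_h}(1)\cdots))$. If all $s_i$ lie in $(0,1/2]\cup\{1\}$, this is the optimal ratio.
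\end{cor}

\paragraph{Limitations.}
For densities strictly between $1/2$ and $1$, we only obtain the interval $[\rho_o,\bar\rho_o]$. Already for $h=1$, a better guarantee than ours is known in that range \citep{fk25}. Furthermore, Theorem~\ref{thm:hard} lets all budgets grow. For fixed $k$, one can treat every possible daily summary as a single element. The constraints then form a matroid, and $1-1/e$ is achievable in time $n^{O(k)}$ \citep{ccpv11}.

\section{Related Work}
\label{sec:rel}

The problem, the notion of spread and the question of mismatched budgets come from \citet{mm18}, who build on \citet{lb11}. For a single cardinality or matroid constraint, the optimal worst-case ratio is $1-1/e$ \citep{nwf78,nw78,ccpv11}.

Closest to our results is work on the density of a single constraint. \citet{fns11} obtain the guarantee $\psi_c(1)$. It is tight for integer $1/c$ by the symmetry gap method \citep{von13,fss25}. For other densities, \citet{fss25} derive limits by mixing two instances, and we borrow this device on $(1/2,1)$. \citet{fk25} settle one cardinality constraint at every density, including mismatched budgets. Our building block in Lemma~\ref{lem:gadget} follows their idea of a single hidden optimum for $c\le1/2$, with smoothing in the style of \citet{msv08}. These results concern one level of selection.

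For two levels, greedy steps that are only $\beta$-approximate yield $1-e^{-\beta}$ \citep{hp98,gs07}. The continuous version of this argument \citep{ccpv11} applies to TLS and gives the guarantees in the first row of Table~\ref{tab:ratios}. Our guarantee $\psi_s(\beta)$ is larger for every $s>0$. For deep trees and paths, recursive greedy algorithms \citep{cz05,cp05} and LP rounding \citep{gkr00,rz26} lose a factor that grows with the depth of the recursion. Our set $R(x)$ is the top-down rounding of \citet{gkr00} with modified probabilities. Nesting hard instances along a tree goes back to \citet{hk03}.

For $h=1$, Lemma~\ref{lem:prices} is the Poisson clock argument of \citet{ccpv07}, combined with exponential weights as in \citet{fw14}. Passing such linear bounds to a gradient method or an online learner is also established \citep{zhang22,pa24}. The new ingredients are the staggered clocks and the resampling at heads, which keep the identity exact across levels.

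\section{Conclusions}

For large timelines with spread and daily compression rate up to one half, and dates of equal size, the best performance guarantee in the query model is $\psi_s(\psi_c(1))$. Each level of temporal structure applies one map $\psi$ to the guarantee of the level below it. The same recursion handles mismatched budgets, unequal dates and matroid constraints. The exact ratio for densities between one half and one remains open.

\appendix
\section{Proofs}
\label{sec:proofs}

The polytopes $P_u$ and $P'_u$ are closed and down-closed, and they contain all unit vectors. The function $\phi_\rho(y)$ is nondecreasing in both arguments, concave in $y$ and convex in $\rho$. Since $\phi_0=0$, convexity gives
\begin{equation}
\label{eqn:scale}
\phi_{\kappa\rho}(y)\le\kappa\,\phi_\rho(y)\qquad\text{for }\kappa\in[0,1].
\end{equation}

\subsection{Proofs of Lemmas \ref{lem:labels} and \ref{lem:round}}

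\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Let $\rho<\rho_u$ and $y\in P_u$. Every child has $a_v\ge\kappa\rho_v$, so Equation~\ref{eqn:scale} gives $\phi_{\kappa\rho}(y_v)/a_v\le\phi_\rho(y_v)/\rho_v$. The right-hand sides form a vector in $P_u'$, and hence so do the left-hand sides. Letting $\rho$ tend to $\rho_u$ proves the first claim.

The refined reference constraint at a node of type $u$ is the matroid induced by the integer monotone submodular function $I\mapsto b\,r_u(\text{types occurring in }I)$. Its polytope consists of the vectors in the unit cube whose averages over types lie in $P_u$ \citep{ed70}. The same holds for the system constraint. Let $y$ lie in the refined reference polytope, with type averages $\bar y\in P_u$. For a child $i$ of type $v$, we have $\phi_{a_u}(y_i)/a_v\le a_u/a_v\le1$. By concavity, the average of these numbers over type $v$ is at most $\phi_{a_u}(\bar y_v)/a_v$. So the averages lie in $P'_u$.
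\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We use randomized pipage or swap rounding \citep{ccpv11,cvz10}. Given a point $p$ in a matroid polytope, it samples in polynomial time an independent set $I$ such that $\E g(I)\ge\E g(I_p)$ for all submodular $g$. Here $I_p$ contains each element $v$ independently with probability $p_v$. The procedure does not access $g$.

By admissibility, the probabilities of the edges below $u$ form a point of $P'_u$. One node $u$ at a time, we replace the independent choices of these edges by such a rounding. Fix the choices at all other nodes, and consider the value of the leaves connected to the root as a function of the set $I\subseteq\ch(u)$ of kept children. It is either constant or of the form $f(C\cup\bigcup_{v\in I}C_v)$ with disjoint sets $C,C_v$. It is therefore submodular, and the replacement does not lower the expectation. At the end, the set of leaves connected to the root lies in $\mathcal{I}'$.
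\end{proof}

\subsection{Proof of Lemma \ref{lem:prices}}

It suffices to query $A_v\cup B_v$ for each head $v$, because $B_o=\emptyset$, and otherwise $B_v=A_{v'}\cup B_{v'}$ for the nearest head $v'$ above $v$. Monotonicity gives $w\ge0$.

\paragraph{Upper Bound.}
List the heads in $[S]$ as $v_1,\ldots,v_j$ by nondecreasing depth. Every leaf in $S$ belongs to some $A_{v_i}$. All ancestors of $v_i$ lie in $[S]$, so $B_{v_i}\subseteq A_{v_1}\cup\dots\cup A_{v_{i-1}}$. Monotonicity and submodularity now give
\[
f(S)\le\sum_{i=1}^j f(A_{v_i}\mid A_{v_1}\cup\dots\cup A_{v_{i-1}})\le\sum_{i=1}^j f(A_{v_i}\mid B_{v_i}),
\]
which is Equation~\ref{eqn:upper}.

\paragraph{Identity.}
For an inner node $v$, we differentiate $p_v(1-e^{-\tau_v})=1-e^{-ty_v}$ with respect to $t$. Using $\tau_v'=y_v$ and $e^{-ty_v}=1-p_v+p_ve^{-\tau_v}$, we obtain the first of the two equations
\begin{equation}
\label{eqn:ode}
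p_v'\,(1-e^{-\tau_v})=y_v(1-p_v)\quad\text{($v$ inner)},\qquad p_v'=y_v(1-p_v)\quad\text{($v$ a leaf)}.
\end{equation}
The second is immediate from Equation~\ref{eqn:pleaf}.

Let $u$ be an inner node, $t\in[0,T_u]$, and $C$ a set of leaves outside the subtree of $u$. By the \emph{run} $(u,t,C)$ we mean \textsc{Prices} on the subtree of $u$, with $u$ as a head, with $t_u$ fixed to $t$, and with the objective $f(\cdot\mid C)$. For a proper descendant $v$ of $u$, let $x_{v|u}$ be the product of the $y$-values on the path from $u$ to $v$, excluding $u$. For this run we define
\[
G_u^C(t)=\E w_u=\E f(A_u\mid C),\qquad W_u^C(t)=\E\sum_{v\text{ strictly below }u}x_{v|u}\,w_v .
\]
The distribution of $A_u$ depends on $t$ only through compositions of the functions $p_v$ and $\tau_v$, so $G_u^C$ is smooth on $[0,T_u]$. Every child has $p_v(0)=0$ or $\tau_v(0)=0$. By induction, $A_u=\emptyset$ at $t=0$, and so $G_u^C(0)=0$.

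We claim that for all $C$ and all $t\in(0,T_u]$,
\begin{equation}
\label{eqn:claim}
W_u^C(t)=(G_u^C)'(t).
\end{equation}
If this holds at $u$, then integrating the derivative of $e^zG_u^C(z)$ yields
\begin{equation}
\label{eqn:integrated}
\int\bigl(G_u^C+W_u^C\bigr)\,d\nu_t=\frac{e^tG_u^C(t)}{e^t-1}=\frac{G_u^C(t)}{1-e^{-t}} .
\end{equation}

We prove Equation~\ref{eqn:claim} by induction from the leaves upwards. Fix $v\in\ch(u)$, and let $E_v$ be the part of $A_u$ outside the subtree of $v$. It is independent of all random choices made for $v$ and its descendants. Condition on $E_v$ and put $C'=C\cup E_v$. We compute the contribution of the subtree of $v$ to $W_u^C(t)$.

If $v$ is a leaf, it is a head with probability $1-p_v$, and then its price is $f(\{v\}\mid C')$. By Equation~\ref{eqn:ode}, it contributes $p_v'(t)f(\{v\}\mid C')$.

If $v$ is inner, write $G=G_v^{C'}$ and $W=W_v^{C'}$. There are two cases.
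\begin{compactitem}
\item With probability $p_v$, the node $v$ is attached and has price $0$. The set $A_u$ is the union of $E_v$ and the leaves joined to $v$ from below. The prices below $v$ are thus those of the run $(v,\tau_v,C')$. The contribution is $y_vW(\tau_v)=y_vG'(\tau_v)$.
\item With probability $1-p_v$, the node $v$ is a head and $A_u=E_v$. The prices at and below $v$ are those of the run $(v,z,C')$ with $z\sim\nu_{\tau_v}$. By Equation~\ref{eqn:integrated} at $v$, the contribution is $y_vG(\tau_v)/(1-e^{-\tau_v})$.
\end{compactitem}
By Equation~\ref{eqn:ode}, the two cases add up to
\[
p_vy_vG'(\tau_v)+p_v'G(\tau_v)=\frac{d}{dt}\Bigl[p_v(t)\,G_v^{C'}(\tau_v(t))\Bigr],
\]
where $C'$ is held fixed in the derivative.

Now give each child $v$ of $u$ its own copy $\theta_v$ of the parameter $t$, and let $\Phi(\theta)$ be the resulting value of $\E f(A_u\mid C)$. For an inner child $v$,
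\[
\Phi(\theta)=\E\Bigl[f(E_v\mid C)+p_v(\theta_v)\,G_v^{C\cup E_v}(\tau_v(\theta_v))\Bigr].
\]
For a leaf, the last factor is $f(\{v\}\mid C\cup E_v)$ instead. The distribution of $E_v$ does not depend on $\theta_v$. Hence the contribution of the subtree of $v$, averaged over $E_v$, is $\partial\Phi/\partial\theta_v$ at $(t,\ldots,t)$. Since $G_u^C(t)=\Phi(t,\ldots,t)$, summing over $v$ proves Equation~\ref{eqn:claim}.

Finally, take $u=o$, $C=\emptyset$ and $t=T_o$ in Equation~\ref{eqn:integrated}. The left-hand side is $\E\langle w,x\rangle$. In the run $(o,T_o,\emptyset)$, every inner node $v$ joined to the root has $t_v=T_v$, so $A_o$ is distributed as $R(x)$. The right-hand side is therefore $\E f(R(x))/a_o$. \qed

\subsection{Proof of Theorem \ref{thm:alg}}

We use the following regret bound \citep[Theorem~2.11]{ss12}. Let $\Psi\colon K\to[0,\Delta]$ be $\sigma$-strongly convex for the $\ell_1$-norm, and let $\eta>0$. For any vectors $g^1,\ldots,g^Q$ with $\|g^j\|_\infty\le\Lambda$, the points
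\[
x^j=\argmax_{x\in K}\Bigl(\eta\sum_{i<j}\langle g^i,x\rangle-\Psi(x)\Bigr)
\]
satisfy $\sum_j\langle g^j,x-x^j\rangle\le\Delta/\eta+\eta Q\Lambda^2/\sigma$ for all $x\in K$.

\paragraph{Parameters.}
Take $\Psi(x)=\sum_v(x_v+1/n)\ln(1+nx_v)$. On $K$ we have $\sum_v(x_v+1/n)\le m+1$, so we may set $\Delta=(m+1)\ln(n+1)$. The Hessian of $\Psi$ is diagonal with entries $1/(x_v+1/n)$, so the Cauchy--Schwarz inequality gives $\sigma=1/(m+1)$.

Put $\Lambda=m\max_{v\in U}f(\{v\})$. Singletons lie in $\mathcal{I}$, so $\OPT\le\Lambda\le m\OPT$. We may assume $\Lambda>0$. Let $Q=\lceil16(m+1)^4\varepsilon^{-2}\ln(n+1)\rceil$ and $\eta=\Lambda^{-1}\sqrt{\ln(n+1)/Q}$. The regret per round is then at most
\[
2(m+1)\Lambda\sqrt{\ln(n+1)/Q}\le\tfrac{\varepsilon}{2}\OPT .
\]

\paragraph{Algorithm.}
Linear functions can be maximized over $K$ by running the matroid greedy algorithm at each node, from the leaves upwards. The Hessian of $\Psi$ is bounded by $n$, and $\Psi$ is strongly convex. The Frank--Wolfe method \citep{jag13} therefore finds in polynomial time a point $\tilde x^j\in K$ with $\|\tilde x^j-x^j\|_1\le\varepsilon/(2m)$.

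In round $j$ we draw $w^j=\textsc{Prices}(\tilde x^j)$ and set $g_v^j=\min\{w^j_v,\Lambda\}$. After $Q$ rounds, we output
\[
Z=\max_{x\in K}\frac1Q\sum_j\langle g^j,x\rangle ,
\]
together with the set $S$ that Lemma~\ref{lem:round} samples for $\tilde x^j$, where $j$ is uniformly random. This takes $O(nQ)$ queries.

\paragraph{Guarantee.}
Let $O\in\mathcal{I}$ be optimal. By Equation~\ref{eqn:upper} and $\Lambda\ge\OPT$, every round has $\sum_{v\in[O]}g^j_v\ge\OPT$. As $[O]$ is a reference subtree, $Z\ge\OPT$.

The regret bound holds for every sequence of gains, and hence on every run. Replacing $x^j$ by $\tilde x^j$ costs at most $\Lambda\varepsilon/(2m)\le\frac\varepsilon2\OPT$ per round. Using $g^j\le w^j$, we get
\[
\frac1Q\sum_j\langle w^j,\tilde x^j\rangle\ge Z-\varepsilon\OPT\ge(1-\varepsilon)Z .
\]
We take expectations, and apply Equation~\ref{eqn:identity} and Lemma~\ref{lem:round} conditionally on each $\tilde x^j$. This gives $\E f(S)\ge(1-\varepsilon)a_o\E Z$. \qed

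\subsection{Proof of Theorem \ref{thm:hard}}

For $\sigma\in(0,1]$ let $\chi_\sigma(z)=1-(1-z)^{1/\sigma}$. This function is increasing and concave on $[0,1]$, and $\chi_\sigma(\phi_\rho(\sigma))=\rho$. We call a set function a \emph{score} if it is monotone, submodular, $[0,1]$-valued and zero on $\emptyset$. Convex combinations of scores are scores, and so is $\chi_\sigma$ applied to a score.

\begin{lemma}
\label{lem:gadget}
Let $0<\sigma\le1/2$ and $0<\delta<1$. On $[0,1]^2$ define
\[
H_\sigma(\xi,\zeta)=\begin{cases}
\chi_\sigma\bigl(\sigma\xi+(1-\sigma)\zeta\bigr) & \xi-\zeta\le\delta,\\
1-\bigl(1-\xi+(1-\sigma)\delta\bigr)\bigl(1-\zeta-\sigma\delta\bigr)^{1/\sigma-1} & \xi-\zeta\ge\delta .
\end{cases}
\]
Then $H_\sigma(\xi,0)\ge\xi-\delta$. If $\xi(S)$ and $\zeta(S)$ are scores that depend on disjoint sets of sentences, then $H_\sigma(\xi(S),\zeta(S))$ is a score.
\end{lemma}

\begin{proof}
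Put $q=1/\sigma\ge2$ and $z=\sigma\xi+(1-\sigma)\zeta$. In the second case both brackets are positive. On the line $\xi-\zeta=\delta$ both equal $1-z$. There the two formulas have the same value and the same gradient, namely $(1-z)^{q-1}(1,q-1)$. So $H_\sigma$ is continuously differentiable.

Within each region, all first derivatives are nonnegative and all second derivatives are nonpositive. For $\partial^2/\partial\zeta^2$ in the second region, this uses $q\ge2$. Hence both first derivatives are nonincreasing in both arguments on the whole square. Clearly $H_\sigma(0,0)=0$ and $H_\sigma\le1$. The bound $H_\sigma(\xi,0)\ge\xi-\delta$ is trivial for $\xi\le\delta$, and otherwise follows from the second formula.

If adding a given sentence to $S$ raises $\xi$ by $d(S)$, its marginal value is
\[
\int_0^{d(S)}\partial_\xi H_\sigma(\xi(S)+t,\zeta(S))\,dt .
\]
The integrand is nonnegative, and neither it nor $d(S)$ increases as $S$ grows. Sentences that affect $\zeta$ are treated in the same way.
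\end{proof}

\begin{defn}
A node $u$ of $\mathcal{C}$ is \emph{$\rho$-hard} if for every $\delta\in(0,1)$ there are $b_0\in\mathbb{N}$ and $\Gamma,\gamma>0$ with the following property. For all multiples $b$ of $b_0$, there are a fixed score $g^0$ and a random score $g$ on the leaves of the refined subtree of $u$ such that
\begin{compactenum}[(i)]
\item $g^0(S)\le\rho$ for every $S$ that obeys the system constraints,
\item for every outcome $g$, some $O$ obeys the reference constraints and has $g(O)\ge1-\delta$,
\item $\Pr[g(S)\ne g^0(S)]\le\Gamma e^{-\gamma b}$ for every fixed set $S$.
\end{compactenum}
\end{defn}

Every node is $1$-hard: let $g=g^0$ indicate whether one fixed leaf is selected.

\begin{lemma}
\label{lem:hard}
Every node $u$ is $\rho$-hard for all $\rho\in(\bar\rho_u,1)$.
\end{lemma}

\begin{proof}
We use induction from the leaves, for which there is nothing to show. Let $u$ be inner. Since $\rho>\bar\rho_u$, some $y\in P_u$ has $(\bar\phi_\rho(y_v)/\bar\rho_v)_v\notin P_u'$. This vector violates the rank inequality of some set $J\subseteq\ch(u)$.

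The violation is strict. We may therefore round $y$ down to a rational vector, and replace each $\bar\rho_v$ by a number $\beta_v\in[\bar\rho_v,1]$ for which $v$ is $\beta_v$-hard, while keeping
\[
\sum_{v\in J}\bar\phi_\rho(y_v)/\beta_v>r'_u(J).
\]
Removing from $J$ the nodes with $y_v=0$ preserves this inequality, so we assume there are none.

\paragraph{Construction.}
We divide the $b$ copies of each $v\in J$ into fixed \emph{blocks}. Block $j$ has $\mu_jb$ members and a parameter $\sigma_j$.
\begin{compactitem}
\item If $y_v\le1/2$, there is one block, with $(\mu_j,\sigma_j)=(1,y_v)$.
\item Otherwise there are two, with $(\mu_j,\sigma_j)=(2y_v-1,\,1)$ and $(2-2y_v,\,1/2)$. An empty block is omitted.
\end{compactitem}
In both cases, the blocks of $v$ satisfy $\sum_j\mu_j\sigma_j=y_v$ and $\sum_j\mu_j\phi_\rho(\sigma_j)=\bar\phi_\rho(y_v)$. Write $\beta_j=\beta_v$ for the blocks of $v$, and $z_j^*=\phi_\rho(\sigma_j)<1$. Summing over all blocks,
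\begin{equation}
\label{eqn:violation}
\sum_j\mu_jz_j^*/\beta_j>r'_u(J).
\end{equation}
Define weights $\lambda_j=\kappa\mu_j/(\beta_j\chi'_{\sigma_j}(z_j^*))$, with $\kappa>0$ chosen so that they sum to $1$.

Fix $\delta$. Choose $b_0$ as a common multiple of the children's values of $b_0$ that makes all $\mu_jb_0$ and $\sigma_j\mu_jb_0$ integers. Each member $i$ of block $j$ receives, independently, a pair $g_i^0,g_i$ that witnesses $\beta_j$-hardness on its own leaves. In each block we also choose, uniformly and independently, $\sigma_j\mu_jb$ \emph{good} members.

Let $z_j(S)$ be the average of $g_i^0(S)$ over block $j$. Let $\xi_j(S)$ be the average of $g_i(S)$ over its good members, and $\zeta_j(S)$ the average over its other members. We set
\[
g^0(S)=\sum_j\lambda_j\,\chi_{\sigma_j}(z_j(S)),\qquad g(S)=\sum_j\lambda_j\,H_{\sigma_j}(\xi_j(S),\zeta_j(S)).
\]
For $\sigma_j=1$, the term $H_{\sigma_j}(\xi_j(S),\zeta_j(S))$ stands for $\xi_j(S)$. By Lemma~\ref{lem:gadget} and the remark before it, both functions are scores.

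\paragraph{Property (i).}
Let $S$ obey the system constraints and contain leaves of exactly $n_j$ members of block $j$. Then $z_j(S)\le\beta_jn_j/(\mu_jb)$ and $\sum_jn_j/b\le r_u'(J)$. Thus $\sum_j\mu_jz_j(S)/\beta_j\le r'_u(J)$. We bound each $\chi_{\sigma_j}$ by its tangent at $z_j^*$ and use Equation~\ref{eqn:violation}:
\[
g^0(S)\le\rho+\kappa\sum_j\frac{\mu_j}{\beta_j}\bigl(z_j(S)-z_j^*\bigr)\le\rho .
\]

\paragraph{Property (ii).}
Let $O$ be the union of the sets that (ii) provides for the good members. It uses a fraction $y_v$ of the copies of each $v\in J$, and no other children. So it obeys the reference constraints. We have $\xi_j(O)\ge1-\delta$ and $\zeta_j(O)=0$, which gives $g(O)\ge1-2\delta$. As $\delta$ is arbitrary, this suffices.

\paragraph{Property (iii).}
Fix $S$. By a union bound over at most $b|J|$ members, all of them have $g_i(S)=g_i^0(S)$, except with probability exponentially small in $b$.

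Consider a block with $\sigma_j\le1/2$. The numbers $g_i^0(S)\in[0,1]$ are fixed, and the good members are a sample without replacement. By \citet{hoe63}, the sample mean exceeds $z_j(S)+\delta/2$ with probability at most $\exp(-\sigma_j\mu_jb\delta^2/2)$.

Outside these events, such a block has $\sigma_j\xi_j+(1-\sigma_j)\zeta_j=z_j$ and $\xi_j-\zeta_j=(\xi_j-z_j)/(1-\sigma_j)\le\delta$. Hence $H_{\sigma_j}(\xi_j,\zeta_j)=\chi_{\sigma_j}(z_j)$. A block with $\sigma_j=1$ has $\xi_j=z_j=\chi_1(z_j)$. So $g(S)=g^0(S)$.
\end{proof}

We can now prove the theorem. The root is $\rho$-hard for some $\rho\le\bar\rho_o+\varepsilon/2$. Consider an algorithm that makes at most $Q$ queries, and fix its random bits. On the objective $g^0$, it asks a fixed sequence of queries and outputs a fixed set. By (iii), $g$ agrees with $g^0$ on all these sets, except with probability at most $(Q+1)\Gamma e^{-\gamma b}$. If it does, the algorithm gives the same output on $g$, and by (i) its value is at most $\rho$.

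Averaging over the random bits, some outcome $f$ of $g$ has $\E f(S)\le\rho+(Q+1)\Gamma e^{-\gamma b}$. By (ii), it has $\OPT\ge1-\delta$. For $Q\le e^{\gamma b/2}$, small $\delta$ and large $b$, the quotient is below $\bar\rho_o+\varepsilon$. Halving $\gamma$ and replacing $b_0$ by a large multiple finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:compare}}

Concavity gives $\bar\phi_\rho\le\phi_\rho$, and $\rho_u\le\bar\rho_u$ follows by induction.

For the other direction, let $\rho\in(0,1)$. Write $1-\rho=e^{-2L}$ and $y=(1+t)/2$ with $t\in[0,1]$. Then
\[
\phi_\rho(y)-\bar\phi_\rho(y)=e^{-L}(1-e^{-L})\Bigl[\frac{1-e^{-Lt}}{1-e^{-L}}-t\Bigr].
\]
The bracket is largest where $e^{-Lt}=(1-e^{-L})/L$. With $z=L/2$, its value there is
\[
\frac12\Bigl(\coth z-\frac1z\Bigr)+\frac1{2z}\ln\frac{\sinh z}{z}\le\frac z6+\frac z{12}=\frac L8 .
\]
Here we used $\coth z-1/z\le z/3$ and its integral $\ln(\sinh z/z)\le z^2/6$. Now $Le^{-L}\le1/e$ and $1-e^{-L}\le\bar\phi_\rho(y)$. So $\theta\phi_\rho\le\bar\phi_\rho$ on all of $[0,1]$, where $\theta=(1+\frac1{8e})^{-1}$.

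Suppose that $\rho_v\ge\kappa\bar\rho_v$ for all children of $u$, with $\kappa\le1$. For $\rho<\bar\rho_u$ and $y\in P_u$, Equation~\ref{eqn:scale} gives
\[
\phi_{\theta\kappa\rho}(y_v)/\rho_v\le\theta\phi_\rho(y_v)/\bar\rho_v\le\bar\phi_\rho(y_v)/\bar\rho_v .
\]
Thus $\rho_u\ge\theta\kappa\bar\rho_u$. By induction, $\rho_o\ge\theta^h\bar\rho_o$. \qed

\subsection{Proofs of the Corollaries}

By Lemma~\ref{lem:labels} and Theorems~\ref{thm:alg} and~\ref{thm:hard}, a calendar with $\rho_o=\bar\rho_o$ has optimal ratio $\rho_o$.

Call $y\in P_u$ a \emph{witness} against $\rho$ if it violates the condition in Equation~\ref{eqn:rho} and all its entries lie in $[0,1/2]\cup\{1\}$. On such entries $\bar\phi_\rho$ and $\phi_\rho$ agree. Hence $\rho_u=\bar\rho_u$ whenever all children have $\rho_v=\bar\rho_v$ and there is a witness against every $\rho\in(\rho_u,1)$.

\begin{proof}[Proof of Corollary~\ref{cor:tls}]
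Let a node $u$ have $D$ children, all with label $\beta$, and budgets $sD$ and $s'D$. A nonnegative vector lies in $P_u'$ if its entries are at most $1$ and sum to at most $s'D$.

Over $y\in P_u$, the largest entry of $(\phi_\rho(y_v)/\beta)_v$ is $\rho/\beta$, attained at a unit vector. By concavity, the largest sum is $D\phi_\rho(s)/\beta$, attained at $(s,\ldots,s)$. The condition in Equation~\ref{eqn:rho} is thus $\rho\le\beta$ and $\phi_\rho(s)\le s'\beta$. This means that $\rho_u=\psi_{s,s'}(\beta)$. If $s\le1/2$ or $s=1$, one of the two maximizers is a witness against any larger $\rho$.

We apply this first to the dates, with $\beta=1$ and $N,c,c'$ in place of $D,s,s'$, and then to the root.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unequal}]
As in the previous proof, date $d$ has $\rho_d=\bar\rho_d=\beta_d\in(1-1/e,\,3/4]$. The left-hand side of Equation~\ref{eqn:water} is continuous and strictly increasing in $\rho$. It vanishes at $0$ and exceeds $\ell$ near $1$, so there is a unique solution $\rho^\dagger$.

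Inserting the constant vector with entries $\ell/D$ shows that $\rho^\dagger\le\psi_{1/5}(3/4)<0.56<\min_d\beta_d$. So the bounds on single entries hold at $\rho^\dagger$, and $\rho_o=\rho^\dagger$.

Let $T=-\ln(1-\rho^\dagger)$, and let $y$ attain the maximum at $\rho^\dagger$. From $\phi_{\rho^\dagger}(y_d)\le Ty_d$ we get $\ell\le T\ell/(1-1/e)$, that is, $T\ge1-1/e$. Some date $d'$ has $y_{d'}\le1/5$. If $y_d>0$, then shifting mass from $d$ to $d'$ cannot increase the sum, so $e^{-Ty_d}/\beta_d\ge e^{-Ty_{d'}}/\beta_{d'}$. Therefore
\[
y_d\le\frac15+\frac1T\ln\frac{\beta_{d'}}{\beta_d}\le\frac15+\frac{0.172}{0.632}<\frac12 .
\]
Hence $y$ is a witness against every $\rho>\rho^\dagger$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
Let $M_u=M'_u$ have density $s$, and let all children of $u$ have label $\beta$. For $\rho<1$, the inequality $\rho\le\psi_s(\beta)$ is equivalent to $\phi_\rho(s)\le s\beta$.

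Suppose it holds. Let $y\in P_u$, let $J\subseteq\ch(u)$ be nonempty, and put $s_J=r_u(J)/|J|\ge s$. By concavity,
\[
\sum_{v\in J}\phi_\rho(y_v)\le|J|\,\phi_\rho(s_J)\le|J|\,\frac{s_J}{s}\,\phi_\rho(s)\le\beta\,r_u(J).
\]
So the condition in Equation~\ref{eqn:rho} is met.

If instead $\phi_\rho(s)>s\beta$, then $(s,\ldots,s)\in P_u$ violates the condition on a set $J$ that attains the density. Thus $\rho_u=\psi_s(\beta)$, and this vector is a witness if $s\le1/2$ or $s=1$. Induction over the levels completes the proof.
\end{proof}

\end{document}
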